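# On the Number of Oblivious Transfers Needed to Test Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oblivious transfers (OTs) two semi-honest players need to test two strings for equality with information-theoretic security. For an error of $2^{-k}$ and inputs of at least $k$ bits, Winkler and Wullschleger showed that the number of bit OTs lies between $k-O(1)$ and $2(k-1)$. We give a protocol that uses $k/\log_2(3/2)+O(\log^2k)\approx1.71k$ bit OTs. We prove that this constant is optimal for protocols in which all but $o(k)$ bits of the communication look uniform to their receiver, a class that contains the standard protocols based on secret sharing. The same constant determines the non-local box complexity of equality. For arbitrary protocols, we show that equality with a secret-shared result needs at least $1.074k-O(\log k)$ bit OTs, which can exceed the length of the inputs. For $1$-out-of-$n$ OT of $\ell$-bit strings, our bounds for arbitrary protocols differ by a factor that tends to one as $n$ or $\ell$ grows. The exact constant for arbitrary protocols from bit OT remains open.

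## I. Introduction

In secure two-party computation, two players evaluate a function of their inputs while keeping everything else about these inputs hidden [1]. Against unbounded adversaries this is impossible for most functions, but it becomes possible for all of them given *oblivious transfer* (OT) [2], [3]. In $\binom n1\text{-OT}^\ell$, Alice holds $n$ strings of $\ell$ bits and Bob obtains one of his choice. He learns nothing about the others, and she learns nothing about his choice. The case $n=2$, $\ell=1$ is called *bit OT*.

The number of OTs that a function requires is a basic measure of its cryptographic cost. We study this number for the equality function $\mathsf{EQ}_N$ on $N$-bit strings, whose result goes to Bob. We also consider *shared equality* $\mathsf{SEQ}_N$, where Bob receives the result XORed with a bit chosen by Alice. This is the form needed when the test is part of a larger computation.

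### A. Previous Results

Beimel and Malkin [4] showed that hashing reduces $\mathsf{EQ}_N$ to $\mathsf{EQ}_k$ with an error of $2^{-k}$. Winkler and Wullschleger [5] extended the entropy bounds of [6] to protocols with a statistical error. For $N\ge k$ and an error of $2^{-k}$, their results imply that $k-O(1)$ bit OTs are necessary, and $(k-O(1))/((n-1)\ell)$ instances of $\binom n1\text{-OT}^\ell$. Neither their bounds nor those of [4] can exceed the length of Alice's input.

In the other direction, [5] gives a protocol with $2(k-1)$ bit OTs. It evaluates a tree of AND gates on secret shares, in the style of [7]. Couteau [8] tests equality by repeatedly shortening the two strings, using about one OT per input bit, but these OTs carry strings of logarithmic length. We know of no earlier protocol with fewer than $2k-o(k)$ bit OTs.

Kaplan, Kerenidis, Laplante and Roland [9] introduced the related question of how many non-local boxes [10] are needed to compute a function without communication. Their lower bound by one-way communication complexity gives about $k$ boxes for $\mathsf{EQ}_k$, and the AND tree gives $2(k-1)$.

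### B. Contributions

All our results on OT are in the semi-honest model, with Alice as the sender. We fix $n\ge2$ and $\ell\ge1$, on which the constants in $O(\cdot)$ may depend, and write

$$\theta:=n-(n-1)2^{-\ell}.$$

For bit OT, $\theta=3/2$. We call a protocol *$c$-masked* if all its messages, apart from $c$ bits, are uniform from the point of view of their receiver (Definition 2). The protocol of [5] is $1$-masked.

**Corollary 1.** *Let $N\ge k$. Both $\mathsf{EQ}_N$ and $\mathsf{SEQ}_N$ have a $1$-masked implementation with an error of at most $2^{-k}$ from*
$$k/\log\theta+O(\log^2k)$$
*instances of $\binom n1\text{-OT}^\ell$. Every $c$-masked implementation with this error needs at least $(k-c-5)/\log\theta$ instances.*

For bit OT, this lowers the constant of [5] from $2$ to $1/\log(3/2)=1.7095\ldots$. The lower bound comes from an inequality that holds for every protocol and every kind of distributed randomness (Theorem 1). It trades the rank of the randomness against how well the messages can be predicted by their receivers.

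**Corollary 2.** *The non-local box complexity of $\mathsf{EQ}_k$ is $k/\log(3/2)+O(\log^2k)$. The same holds for $\mathsf{EQ}_N$ with $N\ge k$ if an error of $2^{-k}$ is allowed.*

When the result is shared, privacy limits how predictable the messages can be. This gives the first of the following two bounds, which assume nothing about the form of the protocol.

**Corollary 3.** *Let $N\ge k\ge8$, and consider implementations with an error of at most $2^{-k}$.*

1. *$\mathsf{SEQ}_N$ needs at least $1.074k-O(\log k)$ bit OTs.*
2. *$\mathsf{EQ}_N$ needs at least $(k-5)/\log n$ instances of $\binom n1\text{-OT}^\ell$.*

Thus, for shared equality, neither the lower nor the upper bound of [5] is tight. The second bound matches Corollary 1 up to the factor $\log n/\log\theta$, which tends to one as $n$ or $\ell$ grows.

We do not determine the constant for arbitrary protocols from bit OT. It lies between $1.074$ and $1.71$ for $\mathsf{SEQ}$, and between $1$ and $1.71$ for $\mathsf{EQ}$.

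Several ingredients come from other areas. The counter in our protocol is the one used in Berger codes [11]. Pairing such a construction with a rank bound is familiar from the theory of Sperner capacity [12], [13], and equality has a rank-optimal protocol over three letters in the different model of half-duplex communication [14]. Without distributed randomness, Theorem 1 follows from an inequality in [15]. The matrix whose rank we use describes the canonical embedding of [16].

## II. Preliminaries

### A. Information Theory

Logarithms are binary, $h$ is the binary entropy function, and $D(P\|Q)$ is the relative entropy. Two distributions are *$\delta$-close* if their statistical distance is at most $\delta$. We write $[E]$ for the indicator of a condition $E$. We will use [5, Lemma 1]: if $(X,Y)$ and $(\hat X,\hat Y)$ are $\delta$-close, then

$$H(\hat X|\hat Y)\ge H(X|Y)-\delta\log|\mathcal X|-1. \tag{1}$$

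Let $\Psi$ be a real matrix of rank at most $r$, and let $\Gamma$ have operator norm at most $1$. The entrywise inner product $\langle\Psi,\Gamma\rangle$ is at most the sum of the singular values of $\Psi$. By the Cauchy–Schwarz inequality,

$$\langle\Psi,\Gamma\rangle\le\sqrt r\,\|\Psi\|_F, \tag{2}$$

where $\|\cdot\|_F$ is the Frobenius norm.

### B. Primitives and Randomized Primitives

For $x,y\in\{0,1\}^N$ and $a\in\{0,1\}$, we define

$$\mathsf{EQ}_N(x,y):=[x=y],\qquad \mathsf{SEQ}_N((x,a),y):=a\oplus[x=y].$$

In both cases only Bob gets an output. Padding with zeros turns a protocol for $N$ bits into one for any smaller length.

A primitive $P_{UV}$ has no inputs and hands $U$ to Alice and $V$ to Bob. An instance of $\binom n1\text{-OT}^\ell$ is equivalent to the primitive that gives Alice uniform strings $s_1,\dots,s_n$, and gives Bob a uniform index $e$ together with $s_e$ [17]. To select the $c$-th of Alice's strings $w_1,\dots,w_n$, Bob sends $d:=c-e$ and Alice replies with $(w_j\oplus s_{j-d})_j$, where indices are taken modulo $n$. We always assume that OTs are executed in this way.

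After relabeling, a randomized bit OT consists of $U=(s,\sigma)$ and $V=(e,\sigma')$, uniform subject to $\sigma\oplus\sigma'=se$. It is therefore symmetric in the two players [18].

Let $\operatorname{rk}(P_{UV})$ be the rank of the matrix with entries $\sqrt{P_{UV}(u,v)}$. For one OT, this matrix is a multiple of the matrix with entries $[s_e=w]$, whose $n2^\ell$ columns are indexed by $(e,w)$. For each $e$, these columns sum to the all-one vector, so the rank is at most $n(2^\ell-1)+1=\theta2^\ell$. Since $I(U;V)=\ell$, we have for $m$ independent instances

$$\log\operatorname{rk}(P_{UV})-I(U;V)\le m\log\theta. \tag{3}$$

### C. Protocols and Security in the Semi-Honest Model

We use the model of [5]. The players have inputs $X$ and $Y$, independent of $(U,V)$, and private randomness. They exchange finitely many messages $M=(M_1,\dots,M_t)$, and we write $M^i$ for the first $i$ of them. Given the sender's input, the sender's part of $(U,V)$ and the earlier messages, a message is independent of the other player's input and part. Hence there are non-negative functions $\alpha_\mu,\beta_\mu$ with

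$$\Pr[M=\mu\mid x,y,u,v]=\alpha_\mu(x,u)\,\beta_\mu(y,v). \tag{4}$$

This remains true if outputs are appended to $M$ as further messages.

A protocol implements $f$ with an *error* of at most $\varepsilon$ if there are simulators $S_A,S_B$ with the following property for all $x,y$ and $z=f(x,y)$. Alice's view together with Bob's output is $\varepsilon$-close to $(S_A(x),z)$, and Bob's view together with his output is $\varepsilon$-close to $(S_B(y,z),z)$.

In lower bounds for $\mathsf{SEQ}$, Alice chooses her extra bit $A$ uniformly. We count it as part of her private randomness, so that $X$ denotes only her string. Bob's output is called $B$.

### D. Predictability

**Definition 1.** The *predictability* of a protocol on a given input distribution is $\Lambda:=\Lambda_A+\Lambda_B$, where

$$\Lambda_A:=\sum_{i\text{ sent by Alice}}I(M_i;YV|M^{i-1}),\qquad \Lambda_B:=\sum_{i\text{ sent by Bob}}I(M_i;XU|M^{i-1}).$$

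**Definition 2.** A protocol is *$c$-masked* if the following holds outside a fixed set of rounds whose messages have at most $c$ bits in total. For all inputs, each message is uniform on its alphabet, given the earlier messages and the receiver's part of $(U,V)$.

A $c$-masked protocol has $\Lambda\le c$ on every input distribution.

**Lemma 1.** $\Lambda=I(XU;YV)-I(XU;YV|M)$.

*Proof.* If Alice sends $M_i$, then
$$I(XU;YV|M^{i-1})=I(XUM_i;YV|M^{i-1})=I(M_i;YV|M^{i-1})+I(XU;YV|M^i).$$
The same holds for Bob with the roles exchanged. Summing over $i$ proves the claim. ∎

## III. Impossibility Results for Equality

An equality test must distinguish equal inputs from independent ones. Our first theorem limits how much a primitive can contribute to any task of this kind. It does not assume security.

**Theorem 1.** *Consider any protocol with access to $P_{UV}$. Let $P_M$ and $\Lambda$ be the distribution of the messages and the predictability when the inputs are distributed according to $P_{XY}$. Let $\bar P_M$ be the distribution of the messages when the inputs are distributed according to $P_XP_Y$. Then*
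$$D(P_M\|\bar P_M)\le\log\operatorname{rk}(P_{UV})-I(U;V)+\Lambda.$$

*Proof.* Let $r:=\operatorname{rk}(P_{UV})$, and fix $\mu$ with $P_M(\mu)>0$. Define a matrix with rows $(x,u)$ and columns $(y,v)$ by

$$\Psi:=\sqrt{P_X(x)\alpha_\mu(x,u)}\;\sqrt{P_{UV}(u,v)}\;\sqrt{P_Y(y)\beta_\mu(y,v)}.$$

It arises from $\sqrt{P_{UV}}$ by repeating and scaling rows and columns, so its rank is at most $r$. By (4), $\|\Psi\|_F^2=\bar P_M(\mu)$.

Let $\pi$ be the distribution of $(XU,YV)$ given $M=\mu$ under $P_{XY}$, with marginals $\pi_A$ and $\pi_B$. Let $\Gamma:=\pi/\sqrt{\pi_A\pi_B}$ on the support of $\pi$, and $\Gamma:=0$ elsewhere. For any vectors $f,g$, the Cauchy–Schwarz inequality gives

$$f^{\mathsf T}\Gamma g=\mathbb E_\pi\Big[\frac f{\sqrt{\pi_A}}\cdot\frac g{\sqrt{\pi_B}}\Big]\le\|f\|_2\|g\|_2 .$$

So $\Gamma$ has operator norm at most $1$. On the support of $\pi$, equation (4) gives $\Psi^2=P_M(\mu)\,\pi\,P_XP_Y/P_{XY}$ entrywise. Therefore (2) implies

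$$\sqrt{r\,\bar P_M(\mu)}\ge\langle\Psi,\Gamma\rangle=\sqrt{P_M(\mu)}\;\mathbb E_\pi\sqrt{\frac{\pi}{\pi_A\pi_B}\cdot\frac{P_XP_Y}{P_{XY}}}.$$

Taking logarithms and applying Jensen's inequality, we obtain

$$\log\frac{P_M(\mu)}{\bar P_M(\mu)}\le\log r-I(XU;YV|M=\mu)+\mathbb E_\pi\log\frac{P_{XY}}{P_XP_Y}.$$

Averaging over $\mu$ gives $D(P_M\|\bar P_M)\le\log r-I(XU;YV|M)+I(X;Y)$. Since $I(XU;YV)=I(X;Y)+I(U;V)$, the statement follows from Lemma 1. ∎

### A. Lower Bounds for Masked Protocols

**Theorem 2.** *Suppose that a protocol computes $\mathsf{EQ}_k$ or $\mathsf{SEQ}_k$ from $m$ instances of $\binom n1\text{-OT}^\ell$, and that on every input its output is wrong with probability at most $2^{-k}$. Let $\Lambda$ be its predictability when $X=Y$ is uniform. Then*
$$m\log\theta+\Lambda\ge k-5.$$

*Proof.* Append Bob's output to the messages, and for $\mathsf{SEQ}$ also Alice's bit $A$. This increases $\Lambda$ by at most $2$, and the verdict of the test is now a function of the messages. The verdict is "equal" with probability $p\ge1-2^{-k}$ on equal inputs, and with probability $\bar p\le2^{1-k}$ on independent uniform inputs. By data processing,

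$$D(P_M\|\bar P_M)\ge p\log(1/\bar p)-h(p)\ge(1-2^{-k})(k-1)-1\ge k-3.$$

Theorem 1 and (3) complete the proof. ∎

The lower bound of Corollary 1 follows from $\Lambda\le c$.

### B. Lower Bounds for Shared Equality

By Theorem 2, a protocol that uses only about $k$ bit OTs must have predictable messages. We show that predictable messages reveal part of $(U,V)$, while privacy requires almost all of it to stay hidden. We need two lemmas, which are proved in the Appendix.

**Lemma 2.** *Let $(U,V)$ consist of $m$ randomized bit OTs. For any random variable $Q$,*
$$I(U;V)-I(U;V|Q)\le\tfrac52\big(I(U;Q|V)+I(V;Q|U)\big).$$

**Lemma 3.** *Fix a set $\mathcal I$ of rounds, and let $J:=\sum_{i\in\mathcal I}I(M_i;W|M^{i-1})$. The values of $J$ for two $\delta$-close distributions of $(W,M)$ differ by at most $2+\delta\log|\mathcal W|$.*

For the rest of this subsection, let $k\ge8$ and $N\ge k$, and consider an implementation of $\mathsf{SEQ}_N$ with an error of at most $\varepsilon:=2^{-k}$. We restrict the inputs to $\kappa:=k-\lceil\log k\rceil$ bits. Then $q:=2^\kappa$ satisfies $q\ge3$ and $q\varepsilon\le1/k$.

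Since $A$ is uniform, so is Bob's ideal output. Security therefore implies the following:

* **(C)** On all inputs, $A\oplus B=[x=y]$ with probability at least $1-\varepsilon$.
* **(P)** Changing $x$ changes the distribution of $(V,M,B)$ by at most $2\varepsilon$. Changing $y$ changes the distribution of $(U,M,A)$ by at most $2\varepsilon$.

The next lemma adapts an argument of [5] so that it applies to both players.

**Lemma 4.** *For independent uniform inputs, $H(V|UM)\ge\kappa-7$ and $H(U|VM)\ge\kappa-7$.*

*Proof.* Apply (4) with $A$ and $B$ appended. Given $(x,y,V,M)$, the bits $A$ and $B$ are independent, and the distribution of $A$ does not depend on $y$. Let $a^*(x,V,M)$ be a most likely value of $A$, chosen arbitrarily where this distribution is undefined. Consider the event

$$E_{x,y}:\quad a^*(x,V,M)\oplus B\ne[x=y].$$

On inputs $(x,y)$ and conditioned on this event, $A=a^*$ holds with probability at least $1/2$. So $E_{x,y}$ has probability at most $2\varepsilon$, by (C). The event depends only on $(V,M,B)$. By (P), it has probability at most $4\varepsilon$ on inputs $(x',y)$, for any $x'$.

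By a union bound, with probability at least $1-4q\varepsilon$ we have $a^*(x,V,M)=B\oplus[x=Y]$ for all $x$ simultaneously. In this case $Y$ is the only point at which $a^*(\cdot,V,M)$ differs from its majority value. Fano's inequality gives $H(Y|VM)\le1+4q\varepsilon\kappa\le5$.

On the other hand, (P) and (1) give $H(Y|UM)\ge\kappa-2\varepsilon\kappa-1\ge\kappa-2$. Hence

$$H(V|UM)\ge H(Y|UM)-H(Y|VM)\ge\kappa-7.$$

Conditions (C) and (P) are symmetric in the players, so the second bound follows in the same way. ∎

**Theorem 3.** *Let $N\ge k\ge8$. Any implementation of $\mathsf{SEQ}_N$ from $m$ bit OTs with an error of at most $2^{-k}$ satisfies*
$$m\ge\frac{6(k-\lceil\log k\rceil)-46}{\log48}.$$

*Proof.* We may assume $m\le2k$. Let $\bar\Lambda$ be the predictability on independent uniform inputs. For these inputs, $I(XU;YV)=I(U;V)$ and $H(U|V)=H(V|U)=m$. Lemmas 1, 2 and 4 give

$$\begin{aligned}\bar\Lambda&\le I(U;V)-I(U;V|M)\\&\le\tfrac52\big(2m-H(U|VM)-H(V|UM)\big)\\&\le5(m-\kappa+7).\end{aligned}$$

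Let $\Lambda$ be the predictability on equal uniform inputs. Its part $\Lambda_A$ depends only on the distribution of $(Y,V,M)$. By (P), this distribution changes by at most $2\varepsilon$ when we pass from independent to equal inputs. The pair $(Y,V)$ has $\kappa+2m\le5k$ bits. By Lemma 3, $\Lambda_A$ therefore changes by at most $2+10k2^{-k}\le3$. The same holds for $\Lambda_B$, so $\Lambda\le\bar\Lambda+6$.

Theorem 2, applied to $\kappa$-bit inputs, now gives

$$m\log(3/2)+5(m-\kappa+7)+6\ge\kappa-5.$$

This is the claim, because $\log(3/2)+5=\log48$. ∎

Since $6/\log48>1.074$, this proves the first part of Corollary 3.

### C. Lower Bounds for Larger Variants of OT

The bound of [5] for equality uses Bob's uncertainty about $U$. The following theorem, which is the second part of Corollary 3, uses Alice's uncertainty about $V$.

**Theorem 4.** *Let $N\ge k\ge5$. Any implementation of $\mathsf{EQ}_N$ from $m$ instances of $\binom n1\text{-OT}^\ell$ with an error of at most $\varepsilon=2^{-k}$ satisfies $m\log n\ge k-5$.*

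*Proof.* Restrict the inputs to $q:=2^{k-3}$ strings, and let

$$g_x(v,\mu):=\sum_uP_{UV}(u,v)\,\alpha_\mu(x,u).$$

On inputs $(x,y)$, the pair $(V,M)$ has the distribution $\beta_\mu(y,v)g_x(v,\mu)$. For $x\ne y$, Bob's output distinguishes the inputs $(x,y)$ and $(y,y)$, with an error of at most $\varepsilon$ in each case. Therefore

$$\sum_{v,\mu}\beta_\mu(y,v)\min\big(g_x(v,\mu),g_y(v,\mu)\big)\le2\varepsilon.$$

So on inputs $(x,y)$, the event $g_x(V,M)\le g_y(V,M)$ has probability at most $2\varepsilon$.

Fix $x_0$ and let $y\ne x_0$. Bob's simulator shows that his views on $(x,y)$ and $(x_0,y)$ are $2\varepsilon$-close. Hence the same event has probability at most $4\varepsilon$ on $(x_0,y)$. By a union bound over $x$, with probability at least $1-4q\varepsilon=1/2$ the string $y$ is the unique minimizer of $x\mapsto g_x(V,M)$.

Now let Alice have input $x_0$, and let $Y$ be uniform on the other strings. Alice guesses Bob's $m$ indices, computes $V$ from them,ats and outputs the minimizer. She finds $Y$ with probability at least $n^{-m}/2$. Her simulator shows that this probability is at most $1/(q-1)+\varepsilon\le2/q$. Thus $n^m\ge q/4$. ∎

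### D. Lower Bounds for Non-Local Boxes

A non-local box takes a bit $s$ from Alice and a bit $e$ from Bob, and returns uniform bits $\sigma,\sigma'$ subject to $\sigma\oplus\sigma'=se$. In the model of [9], the players share randomness and cannot communicate. Each outputs one bit, and the XOR of the two bits must be the value of the function. The players may use the boxes adaptively and in different orders. Such protocols are not covered by Theorem 2, but the same argument applies directly.

**Theorem 5.** *If $m$ non-local boxes compute $\mathsf{EQ}_k$ with an error of at most $2^{-k}$, then $m\log(3/2)\ge k-4$.*

*Proof.* Fix all randomness outside the boxes. Alice's inputs $s_i$ to the boxes are then functions of $x$ and her outcomes $\sigma\in\{0,1\}^m$, and likewise for Bob. On inputs $(x,y)$, the outcomes $(\sigma,\sigma')$ occur with probability $2^{-m}K\big((x,\sigma),(y,\sigma')\big)$, where

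$$K\big((x,\sigma),(y,\sigma')\big):=\prod_i\big[\sigma_i\oplus\sigma'_i=s_i(x,\sigma)\,e_i(y,\sigma')\big].$$

The matrix $K$ arises from the matrix of $m$ bit OTs by selecting and repeating rows and columns, so its rank is at most $3^m$. Each block with fixed $(x,y)$ is a permutation matrix, because the outcomes of either player determine those of the other, one box after another.

For $b\in\{0,1\}$, let $K_b$ be the submatrix on which Alice outputs $b$ and Bob outputs $1-b$. Let $\Psi$ be the direct sum of $K_0$ and $K_1$. Let $\Gamma$ agree with $\Psi$ where $x=y$ and vanish elsewhere. It has at most one $1$ in each row and column, so its operator norm is at most $1$.

Let $p$ and $\bar p$ be the probabilities of the verdict "equal" on equal and on independent uniform inputs. Then $\langle\Psi,\Gamma\rangle=2^{k+m}p$ and $\|\Psi\|_F^2=2^{2k+m}\bar p$. Inequality (2) gives

$$p\le\sqrt{2\,(3/2)^m\,\bar p}.$$

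By concavity, this remains true after averaging over the fixed randomness. The averages satisfy $p\ge1/2$ and $\bar p\le2^{1-k}$, which proves the claim. ∎

## IV. Reduction of Equality to OT

We now give a protocol that attains the bounds of Theorems 2 and 5 up to lower-order terms. Its basic step replaces the two strings by shorter ones that are equal exactly if the original strings were. It works over the alphabet

$$\Sigma:=\big\{(c,z):1\le c\le n,\ z\in\{0,1\}^\ell\setminus\{0^\ell\}\big\}\cup\{\star\},\qquad\star:=(1,0^\ell),$$

which has $\theta2^\ell$ symbols. One OT turns one symbol into $\ell$ bits. In particular, one bit OT turns a trit into a bit.

> **Protocol Shorten**
>
> Inputs: Alice has $x=((c_i,z_i))_{i\le j}\in\Sigma^j$, and Bob has $y=((c'_i,z'_i))_{i\le j}\in\Sigma^j$.
>
> 1. For each $i$, Alice chooses $w_i\in\{0,1\}^\ell$ uniformly. In the $i$-th OT she offers $w_i\oplus z_i$ at position $c_i$, and $w_i$ at all other positions.
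> 2. Bob selects position $c'_i$. He XORs the received string with $z'_i$ and calls the result $w'_i$.
> 3. Alice's new string is $w_1\cdots w_j$, followed by the number of symbols $\star$ in $x$. Bob's new string is $w'_1\cdots w'_j$, followed by the number of symbols $\star$ in $y$. Both numbers are written with $\lceil\log(j+1)\rceil$ bits.

**Lemma 5.** *The new strings are equal if and only if $x=y$. The strings that Bob receives are uniform and independent, whatever the inputs are.*

*Proof.* We have

$$w_i\oplus w'_i=[c_i=c'_i]\,z_i\oplus z'_i. \tag{5}$$

So $x=y$ implies that the new strings are equal.

Conversely, assume that the new strings are equal. If $y_i\ne\star$, then $z'_i\ne0^\ell$, and (5) forces $c_i=c'_i$ and $z_i=z'_i$. Hence $x$ agrees with $y$ wherever $y$ has no $\star$. In particular, every $\star$ of $x$ is at a position where $y$ has a $\star$. Both strings contain $\star$ equally often, so these positions coincide and $x=y$.

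The second claim holds because the $i$-th received string is masked by the fresh string $w_i$. ∎

**Theorem 6.** *There are perfectly secure $1$-masked implementations of $\mathsf{EQ}_k$ and $\mathsf{SEQ}_k$ from $k/\log\theta+O(\log^2k)$ instances of $\binom n1\text{-OT}^\ell$. For any $N$, the same number of instances gives $1$-masked implementations of $\mathsf{EQ}_N$ and $\mathsf{SEQ}_N$ with an error of at most $2^{-k}$.*

*Proof.* It suffices to treat $\mathsf{SEQ}$, since $\mathsf{EQ}$ is the case $a=0$.

*Construction.* Let $k_0:=k$. In step $i$, the players encode their $k_i$-bit strings injectively as $j_i:=\lceil k_i/\log|\Sigma|\rceil$ symbols and run Shorten. The new length is

$$k_{i+1}=\ell j_i+\lceil\log(j_i+1)\rceil.$$

Since $\ell<\log|\Sigma|$, there are constants $\rho<1$ and $k^*$ such that $k_{i+1}\le\rho k_i$ whenever $k_i>k^*$. The players stop as soon as $k_i\le k^*$, which takes $O(\log k)$ steps.

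They then compute XOR shares $a',b'$ of the equality of the remaining strings with the AND tree of [5]. This needs at most $2(k^*-1)$ bit OTs, in each of which Alice masks both offers with the same fresh random bit. Each bit OT is realized by one instance of $\binom n1\text{-OT}^\ell$, with all unused bits chosen at random. Finally, Alice sends $a\oplus a'$, and Bob outputs $a\oplus a'\oplus b'$. The output is always correct, by Lemma 5.

*Cost.* From $k_i\ge(j_i-1)\log|\Sigma|$ and $\log\theta=\log|\Sigma|-\ell$, we obtain

$$j_i\log\theta\le k_i-k_{i+1}+\log|\Sigma|+\lceil\log(j_i+1)\rceil.$$

Summing over the $O(\log k)$ steps gives $\sum_ij_i\le k/\log\theta+O(\log^2k)$.

*Security.* With ideal OTs, Alice receives nothing. Bob receives independent uniform strings, followed by one bit that is determined by his earlier view and his output. So both views can be simulated perfectly.

*Maskedness.* When the OTs are executed as in Section II-B, each message of Bob is shifted by a fresh index $e$ and is therefore uniform for Alice. In Alice's reply, the selected string is uniform because of her fresh mask. The other $n-1$ strings are padded with fresh strings that Bob does not know. Hence all messages except the last bit are uniform for their receiver.

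*Long inputs.* As in [4], Alice first sends a uniform binary $k\times N$ matrix, and both players apply it to their inputs. Distinct inputs collide with probability $2^{-k}$, and otherwise the simulation is perfect. ∎

This completes the proof of Corollary 1.

For Corollary 2, let $n=2$ and $\ell=1$. Then

$$[c_i=c'_i]\,z_i=[c_i=1]\,z_i\oplus[c'_i=2]\,z_i.$$

The players can therefore feed $z_i$ and $[c'_i=2]$ into a non-local box, obtain $\sigma_i$ and $\sigma'_i$, and set

$$w_i:=\sigma_i\oplus[c_i=1]\,z_i,\qquad w'_i:=\sigma'_i\oplus z'_i.$$

These bits satisfy (5), so Shorten needs one box per symbol and no communication. Each of the final AND gates needs two boxes, the matrix is taken from the shared randomness, and the players output $a'$ and $b'$. Together with Theorem 5, this proves Corollary 2.

## Appendix: Technical Lemmas

The first proof uses the standard passage from hypercontractivity to inequalities for mutual information; see [19].

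*Proof of Lemma 2.* View $U$ as a uniform string of $2m$ bits, and let $Tf:=\mathbb E[f(U)|V]$. Let $\chi_S$ be the Fourier character of a set $S$ of these bits.

If $S$ contains both bits of some OT, then $T\chi_S=0$. Otherwise, $T\chi_S$ equals $\chi_S$ when Bob has received all bits in $S$, and vanishes when he has not. These functions are pairwise orthogonal and have squared norm $2^{-|S|}$. Therefore

$$\|Tf\|_2^2\le\sum_S2^{-|S|}\hat f(S)^2\le\|f\|_{3/2}^2.$$

The second step is Bonami's inequality [20], which states that $\sum_S(p-1)^{|S|}\hat f(S)^2\le\|f\|_p^2$ for $1\le p\le2$. Here all norms are taken with respect to the uniform distributions. It follows that $\mathbb E[f(U)g(V)]\le\|f\|_{3/2}\|g\|_2$.

Let $R_{UV}$ be any distribution on the support of $P_{UV}$. Take $f:=(R_U/P_U)^{2/3}$ and $g:=(R_V/P_V)^{1/2}$, so that both norms equal $1$. By Jensen's inequality,

$$0\ge\log\mathbb E_P[fg]\ge\tfrac23D(R_U\|P_U)+\tfrac12D(R_V\|P_V)-D(R_{UV}\|P_{UV}).$$

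Averaging over the conditional distributions of $(U,V)$ given $Q$ yields

$$\tfrac23I(U;Q)+\tfrac12I(V;Q)\le I(UV;Q).$$

Since bit OT is symmetric, this also holds with $U$ and $V$ exchanged. Adding the two inequalities gives $I(U;Q)+I(V;Q)\le\frac{12}7I(UV;Q)$. Hence

$$L:=I(U;Q|V)+I(V;Q|U)=2I(UV;Q)-I(U;Q)-I(V;Q)\ge\tfrac27I(UV;Q).$$

Finally, $I(U;V)-I(U;V|Q)=I(UV;Q)-L\le\frac52L$. ∎

*Proof of Lemma 3.* Write the two distributions as $(1-\delta)R_0+\delta R_1$ and $(1-\delta)R_0+\delta R_2$. In the $j$-th mixture, let the bit $F$ indicate the component. For every $i$,

$$I(M_i;W|M^{i-1})-I(M_i;W|FM^{i-1})=I(M_i;F|M^{i-1})-I(M_i;F|WM^{i-1}).$$

By the chain rule, each of the two terms on the right has a sum over $i\in\mathcal I$ that lies between $0$ and $H(F)\le1$. So the value of $J$ for the mixture differs from $(1-\delta)J(R_0)+\delta J(R_j)$ by at most $1$. The claim follows from $0\le J(R_j)\le\log|\mathcal W|$. ∎
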